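\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par{\it #1:} }{\hfill$\Box$\par\medskip}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Most Reliable Codeword of a Random List\\ and the Arimoto Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tridenski and Zamir showed that one Arimoto iteration is the type of the codeword that maximizes a conditional Gallager exponent in a sequence of nested random codebooks. That exponent is only a bound. We ask which codeword really has the smallest error probability, for a discrete memoryless channel with positive entries and distinct rows. We find its exact exponent and identify two regimes. In one, the codeword lies at a positive rate and its type is a generalized Arimoto step. In the other, its index converges in law as the block length $n$ grows, and its type tends to the codebook distribution. The second regime includes every positive input distribution that is nearly optimal at zero rate. Over order $\sqrt n$ rounds, repeated selection makes a bounded number of Arimoto-type steps and otherwise follows a replicator equation. For binary inputs, and whenever the mean Bhattacharyya distance is concave, it approaches Berlekamp's zero-rate exponent.
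\end{abstract}

\section{Introduction}
The codewords of a random code are not equally reliable. If the better ones have an atypical composition, a system can improve its input distribution by imitating them. The same principle is known in lossy source coding as natural type selection \cite{ZR}.

Tridenski and Zamir \cite{TZ} gave this principle a precise form for channels. They draw an infinite list of codewords and score each one by a Gallager bound on its error probability against its predecessors. The type of the winner is the next iterate of the Arimoto algorithm \cite{Ar}. They suggest, accordingly, that the most reliable codewords of a random list are found away from the lowest rates. Their later scheme \cite{TZ2} selects by decoding confidence instead. The error probability of a realized random code has been studied in depth \cite{BF,Me,TMWG,TCFG}, but those results concern the code as a whole, and do not identify its best codeword.

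In this paper we rank the list by the \emph{actual} error probabilities, for channels with positive entries and distinct rows. The suggestion of \cite{TZ} turns out to hold for very unbalanced input distributions, and to fail for all positive ones that are nearly optimal at zero rate. For the latter, the best codeword of the entire list is one of the first few. At a positive optimal input, the second codeword beats all later ones with limiting probability $0.516\ldots$, whatever the channel. Selection still acts in this regime, but through steps of size $1/\sqrt n$, and we find the equation that these steps follow.

Section~\ref{sec:state} sets up the problem and states the results, and Section~\ref{sec:proof} proves them. Section~\ref{sec:disc} discusses their meaning and limits.

\section{Background and Statement of Result}\label{sec:state}
Throughout, the alphabets are finite, $|\XX|\ge2$, and the channel matrix $P(y|x)$ has positive entries and distinct rows. A distribution is \emph{positive} if it has full support. Logarithms are natural, $\|\cdot\|$ is the maximum norm, and $\ip{\cdot}{\cdot}$ is the usual inner product. We write
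\[
\ell(x,x',y)=\log\frac{P(y|x)}{P(y|x')},\qquad L=\max|\ell| .
\]

\subsection{\bf Nested Codebooks and the Arimoto Iteration}
Let ${\bf X}_1,{\bf X}_2,\ldots$ be independent words of length $n$, with letters i.i.d.\ according to $Q$. Let $T_m$ be the type of ${\bf X}_m$, and let $R_m=\frac1n\log m$. For $t\ge0$ put
\[
d_t(x,x')=-\log\sum_yP^{1-t}(y|x)P^t(y|x') .
\]
For $0<\rho\le1$ define
\[
f_{\rho,t}(x)=-\log\sum_yP^{1-t}(y|x)\Big[\sum_{x'}Q(x')P^{t/\rho}(y|x')\Big]^\rho ,
\]
and for $\rho\ge1$ define
\[
f_{\rho,t}(x)=-\rho\log\sum_{x'}Q(x')e^{-d_t(x,x')/\rho}.
\]
The two expressions agree at $\rho=1$. For $\rho\le 1$, $\ip{T}{f_{\rho,t}}$ is the conditional Gallager function of \cite{TZ}, with $s=t/\rho$. For $\rho\ge1$ it is an expurgated function of the kind used in \cite{SPMMG}. Set
\begin{align*}
\Lambda(\rho,t)&=\rho\log\sum_xQ(x)e^{f_{\rho,t}(x)/\rho},\\
Q_{\rho,t}(x)&=Q(x)\,e^{(f_{\rho,t}(x)-\Lambda(\rho,t))/\rho}.
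\end{align*}
For $\rho\le1$ and $t=\rho/(1+\rho)$, the distribution $Q_{\rho,t}$ is the Arimoto iterate of $Q$. The theorem of \cite{TZ} identifies it as the limiting type of the codeword that maximizes $\ip{T_m}{f_{\rho,t}}-\rho R_m$. We call every $Q_{\rho,t}$ a \emph{generalized Arimoto step}.

\subsection{\bf Actual Exponent for a Given Codeword}
For $m\ge2$, let $p_m$ be the maximum likelihood error probability of ${\bf X}_m$ in the realized codebook $\{{\bf X}_1,\ldots,{\bf X}_m\}$, with ties counted as errors. Adding later codewords can only increase this probability. The first word serves only as a competitor. Put
\[
E_m=-\tfrac1n\log p_m,\qquad N_n=\arg\max_{m\ge2}E_m ,
\]
taking the least maximizer. We call ${\bf X}_{N_n}$ the \emph{actual favorite}.

For a distribution $T$ on $\XX$, let $\Pi(T)$ be the set of joint laws $\pi$ of $(X,X',Y)$ with $X\sim T$ and $\EE_\pi\ell\le0$. Define
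\begin{gather*}
D_0=D(\pi_{Y|X}\|P\,|\,T),\qquad D_1=D(\pi_{X'|X}\|Q\,|\,T),\\
D_2=D(\pi_{X'|XY}\|Q\,|\,\pi_{XY})=D_1+I(X';Y|X),
\end{gather*}
and, for $r>0$,
\begin{equation}\label{eq:F}
F(r,T)=\min_{\pi\in\Pi(T):\,D_1\le r}\big\{D_0+|D_2-r|^+\big\}.
\end{equation}
This has the form of the Csisz\'ar--K\"orner exponent \cite{CK}, with the composition of the competitor left free. The next lemma, proved in the Appendix, shows that it is attained, and that no codeword at a positive rate exceeds it.

\begin{lemma}[Actual conditional exponent]\label{l:ld}
The function $F$ is continuous in $(r,T,Q)$ for $r>0$ and positive $Q$. Fix $\epsilon>0$ and a compact set of positive $Q$. Each statement below fails with exponentially small probability, uniformly in its parameters.

a) Every $m$ with $R_m\ge\epsilon$ satisfies $D(T_m\|Q)\le R_m+\epsilon$ and $E_m\le F(R_m,T_m)+\epsilon$.

b) Given $T$ and $r\ge D(T\|Q)+\epsilon$, some $m$ with $|R_m-r|\le\epsilon$ satisfies $E_m\ge F(r,T)-\epsilon$.
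\end{lemma}

\subsection{\bf The Zero-Rate Exponent and Its Fluctuations}
Let $d=d_{1/2}$ be the Bhattacharyya distance, and put
\[
V(Q)=\sum_{x,x'}Q(x)Q(x')d(x,x'),\qquad V^*=\max_QV(Q).
\]
Berlekamp's theorem identifies $V^*$ as the zero-rate reliability of the channel \cite{SGB}. Write $V=V(Q)$. The Hoeffding decomposition \cite{Ho} of $d$ is
\begin{equation}\label{eq:hoef}
d(x,x')=V+g(x)+g(x')+h(x,x'),
\end{equation}
where $g(x)=\sum_{x'}Q(x')d(x,x')-V$. Let $\sigma^2$ and $\tau^2$ be the mean squares of $g$ and $h$ under $Q$ and $Q\times Q$. With independent standard normal variables $Z_m$ and $Z_{mj}$, $j<m$, define
\begin{equation}\label{eq:S}
S_m=\sigma Z_m+\min_{j<m}\{\sigma Z_j+\tau Z_{mj}\},
\end{equation}
and let $N=\arg\max_{m\ge2}S_m$. We shall see that $N$ is almost surely well defined when $V>0$. Finally, put
\begin{equation}\label{eq:b}
b(Q)(x)=\lambda(Q)\,Q(x)g(x),\qquad \lambda(Q)=\EE Z_N/\sigma ,
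\end{equation}
with $\lambda=0$ if $\sigma=0$. We shall also see that $\lambda>0$ whenever $\sigma>0$. Thus, up to its speed, $\dot Q=b(Q)$ is the replicator equation \cite{HS} with payoff matrix $d$.

\subsection{\bf Statement of Main Result}
For positive $Q$ let
\[
\Psi(Q)=\sup_{\rho>0,\ t\ge0}\Lambda(\rho,t).
\]
Since $\Lambda(\rho,\frac12)\to V$ as $\rho\to\infty$, we have $\Psi\ge V$. Call a positive $Q$ \emph{rigid} if $\Lambda(\rho,t)<V(Q)$ for all $\rho$ and $t$.

\begin{thm}[Actual favorite]\label{t:fav}
Let $Q$ be positive, and let $n\to\infty$.

a) $E_{N_n}\to\Psi(Q)$ in probability.

b) If $\Psi(Q)>V(Q)$, the supremum is attained. In probability, $T_{N_n}$ approaches the set $\{Q_{\rho,t}:\Lambda(\rho,t)=\Psi(Q)\}$, and $R_{N_n}-D(T_{N_n}\|Q)\to0$.

c) If $Q$ is rigid, $N_n$ converges in law to $N$, and $\sqrt n\,(T_{N_n}-Q)$ converges in law to a vector with mean $b(Q)$.
\end{thm}

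Both regimes occur on every channel of our class, and the steps in part b) cannot shrink continuously to zero between them.

\begin{thm}[The two regimes]\label{t:phase}
a) The rigid distributions form an open set, which contains every positive $Q$ with $V(Q)$ close enough to $V^*$. Every positive $Q$ close enough to a point mass has $\Psi(Q)>V(Q)$.

b) For each $v>0$ there is $r_0>0$ such that, for positive $Q$, the inequalities $\Lambda(\rho,t)\ge V(Q)\ge v$ imply $D(Q_{\rho,t}\|Q)\ge r_0$.

c) On every binary symmetric channel with crossover probability in $(0,\frac12)$, all $Q$ with $0.107\le Q(1)\le0.893$ are rigid.
\end{thm}

In particular, a positive maximizer of $V$ is rigid, and it has $g=0$. Then $S_{k+1}/\tau$ is the minimum of $k$ standard normal variables, independently for each $k$. The normal tail function maps it to a variable with distribution function $z^k$ on $[0,1]$. Hence, at such an input,
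\begin{equation}\label{eq:univ}
\Pr\{N_n=k+1\}\to\int_0^1kz^{k-1}\prod_{j\ge1,\,j\ne k}(1-z^j)\,dz ,
\end{equation}
which does not depend on the channel. The same law describes the bottom card of the Luce model with linear weights \cite{CDK}. Its value at $k=1$ is $0.516\ldots$

Now iterate the selection at a fixed block length. Let $Q^{(i+1)}$ be the type of the actual favorite in a fresh list drawn from $Q^{(i)}$.

\begin{thm}[Iterated selection]\label{t:dyn}
Let $Q^{(0)}$ be positive. There are $r_0>0$ and $J<\infty$, depending only on $Q^{(0)}$ and the channel, with the following properties. Call a step a \emph{jump} if its favorite has rate above $r_0$.

a) Fix $\theta,\epsilon>0$. With probability tending to one, the first $\theta\sqrt n$ steps include at most $J$ jumps, each jump increases $V$, and every stretch $j\le i<k$ of these steps without a jump satisfies
\[
\Big\|Q^{(k)}-Q^{(j)}-\frac1{\sqrt n}\sum_{i=j}^{k-1}b(Q^{(i)})\Big\|\le\epsilon .
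\]

b) Suppose $V$ is concave, as it is for binary inputs. For every $\epsilon>0$ and every sufficiently large fixed $\theta$,
\[
\Pr\big\{V(Q^{(\lfloor\theta\sqrt n\rfloor)})\ge V^*-\epsilon\big\}\to1 .
\]

c) If $Q^{(0)}$ is rigid and $k_n=o(\sqrt n)$, then $Q^{(k_n)}\to Q^{(0)}$ in probability.
\end{thm}

\section{Proof of Main Result}\label{sec:proof}
We first connect the actual exponent (\ref{eq:F}) with the generalized Arimoto steps. The use of Lagrange duality follows \cite{SPMMG}.

\begin{lemma}[Dual form]\label{l:dual}
For positive $Q$ and $r>0$,
\[
F(r,T)=\sup_{\rho>0,\,t\ge0}\{\ip{T}{f_{\rho,t}}-\rho r\}.
\]
The expression in braces equals
\begin{equation}\label{eq:gibbs}
\Lambda(\rho,t)-\rho D(T\|Q_{\rho,t})-\rho\,[r-D(T\|Q)].
\end{equation}
\end{lemma}
\begin{pf}
Let $F_{\rm r}$ be (\ref{eq:F}) without the constraint $D_1\le r$. Let $F_{\rm x}$ be (\ref{eq:F}) without the positive part. Clearly $F\ge\max\{F_{\rm r},F_{\rm x}\}$.

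Each $D_i$ is convex in $\pi$. The sum $D_0+D_2$ is the divergence of $\pi$ from $T(x)Q(x')P(y|x)$, so it has a unique local minimizer $\pi^\circ$ on $\Pi(T)$. Suppose $D_2(\pi^\circ)\le r$. A minimizer of $F_{\rm r}$ with $D_2>r$ would be a local minimizer of $D_0+D_2$, which is impossible. So it has $D_1\le D_2\le r$, and $F=F_{\rm r}$. Suppose instead $D_2(\pi^\circ)>r$. A minimizer of $F_{\rm x}$ with $D_2<r$ would have $D_1<r$, and would again be such a local minimizer. So it has $D_2\ge r$, and $F=F_{\rm x}$.

By the minimax theorem,
\begin{align*}
F_{\rm r}&=\sup_{0<\rho\le1,\,t\ge0}\min_\pi\{D_0+\rho(D_2-r)+t\EE_\pi\ell\},\\
F_{\rm x}&=\sup_{\rho\ge1,\,t\ge0}\min_\pi\{D_3+\rho(D_1-r)+t\EE_\pi\ell\},
\end{align*}
where only $X\sim T$ is imposed, and
\[
D_3=D_0+D_2-D_1=D(\pi_{Y|XX'}\|P\,|\,\pi_{XX'}).
\]
For $F_{\rm r}$, minimize over $\pi_{X'|XY}$ and then over $\pi_{Y|X}$. For $F_{\rm x}$, minimize over $\pi_{Y|XX'}$ and then over $\pi_{X'|X}$. The Gibbs variational formula gives $\ip{T}{f_{\rho,t}}-\rho r$ in both cases. Formula (\ref{eq:gibbs}) follows from the definition of $Q_{\rho,t}$.
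\end{pf}

From now on fix $v>0$, and consider only distributions with $V(Q)\ge v$. The letters $c$ and $K$ denote positive constants that depend only on $v$ and the channel, and may change from line to line. Lemmas~\ref{l:pair}--\ref{l:speed} do not require $Q$ to be positive.

For a distribution $U$ on $\XX^2$, define the Chernoff exponent
\begin{equation}\label{eq:C}
C(U)=\max_{0\le t\le1}\ip{U}{d_t}=\min_{\pi_{XX'}=U,\ \EE_\pi\ell\le0}D_3 .
\end{equation}
The equality is the same duality, together with $d_t\le0$ for $t\ge1$. The function $C$ is convex, and $0\le C\le L$. Since $d_t(x,x')=d_{1-t}(x',x)$ is concave in $t$, the maximum for a symmetric $U$ is at $t=\frac12$.

\begin{lemma}[Two codewords]\label{l:pair}
If two words of length $n\ge2$ have joint type $U$, the error probability $p$ of the first against the second satisfies
\[
0\le-\tfrac1n\log p-\ip{U}{d}\le K\|U-Q\times Q\|^2+K\tfrac{\log n}{n}.
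\]
\end{lemma}
\begin{pf}
The left inequality is the Bhattacharyya bound. For the right one, round the minimizer in (\ref{eq:C}) to a type as follows. For each $(x,x')$, round all counts down, and give the remainder to a letter $y$ that minimizes $\ell(x,x',y)$. This preserves $\EE_\pi\ell\le0$ and moves $\pi$ by $O(1/n)$. The method of types then gives $-\frac1n\log p\le C(U)+K\frac{\log n}n$.

Let $\phi(t)=\ip{U}{d_t}$. By symmetry of $Q\times Q$, we have $|\phi'(\frac12)|\le K\|U-Q\times Q\|$. Distinct rows give $d_t''(x,x')\le-c$ for $x\ne x'$ and $t\in[0,1]$. Also, $Q\times Q$ has mass at least $v/L$ off the diagonal. So $\phi''\le-c$ on $[0,1]$ when $\|U-Q\times Q\|\le c$, and then $C(U)-\phi(\frac12)\le K\phi'(\frac12)^2$. For the other $U$, use $C\le L$.
\end{pf}

The key step is to compare two effects of going down the list to a small rate $r$. A lucky type gains $\sigma\sqrt{2r}$ in the exponent. The nearest predecessor takes away $\kappa\sqrt{2r}$, where $\kappa^2=\sigma^2+\tau^2$. The loss is always larger. Indeed, $d(x,x)=0$ in (\ref{eq:hoef}) gives $\sum_xQ(x)h(x,x)=-V$, so the Cauchy--Schwarz inequality yields
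\begin{equation}\label{eq:tau}
\tau^2\ge V^2/|\XX|,\qquad\text{and hence}\qquad \kappa-\sigma\ge c .
\end{equation}
The next lemma makes this comparison rigorous, from bounded indices up to exponentially large ones.

\begin{lemma}[A gap in the rates]\label{l:gap}
There are $c,m_0$ and $r_0\in(0,1]$, depending only on $v$ and the channel, such that for all large $n$ and all $m_0\le m\le e^{nr_0}$,
\[
\Pr\big\{E_m>V-c\sqrt{R_m}\big\}\le m^{-1-c}.
\]
\end{lemma}
\begin{pf}
Put $u=\sqrt{2R_m}$ and $\eta=(\kappa-\sigma)/4$, so that $nu^2=2\log m$. By Bernstein's inequality, $\ip{T_m}{g}>(\sigma+\eta)u$ has probability at most $m^{-\gamma_0}$, where
\[
\gamma_0=\frac{(\sigma+\eta)^2}{\sigma^2+L(\sigma+\eta)u/3}.
\]
By (\ref{eq:tau}), $\gamma_0\ge1+2c$ when $r_0$ is small. By Hoeffding's inequality, $\|T_m-Q\|>u$ has probability at most $Km^{-4}$. Fix a value ${\bf x}$ of ${\bf X}_m$ outside these two events.

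For a predecessor ${\bf X}'$, let $\zeta_i=V+g(x_i)-d(x_i,X_i')$. These variables are independent, centered and bounded by $L$. By (\ref{eq:hoef}), their total variance is $B^2=n(\kappa^2+O(u))$. We use Kolmogorov's lower bound \cite[Lemma 8.1]{LT}: for each $\gamma>0$ there are $K_\gamma,c_\gamma>0$ such that, for $K_\gamma B\le z\le c_\gamma B^2/L$,
\[
\Pr\Big\{\sum_i\zeta_i>z\Big\}\ge\exp\{-(1+\gamma)z^2/(2B^2)\}.
\]
Take $z=n(\kappa-\eta)u$. For small $\gamma$ and $r_0$ and large $m_0$, the bound applies and is at least $m^{-1+2c}$. The joint type $U$ of $({\bf x},{\bf X}')$ satisfies $\|U-T_m\times Q\|\le u$ except with probability $Km^{-4}$. Hence some predecessor has both properties, except with probability $\exp(-m^{2c}/4)$.

For that predecessor,
\[
\ip{U}{d}\le V+(\sigma+\eta)u-(\kappa-\eta)u=V-2\eta u,
\]
and $\|U-Q\times Q\|\le2u$. Since $u\ge n^{-1/2}$, Lemma~\ref{l:pair} gives $E_m\le V-\eta u$ for small $r_0$ and large $n$. The three failure probabilities sum to at most $m^{-1-c}$ when $m_0$ is large.
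\end{pf}

Fix this $r_0$. Define the \emph{early favorite} $\hat N_n$ as the least maximizer of $E_m$ over $2\le m\le e^{nr_0}$. Put $\xi_m^n=\sqrt n\,(T_m-Q)$, and let $\hat\xi_n$ be its value at $m=\hat N_n$.

\begin{lemma}[Early favorite]\label{l:early}
The index $N$ is almost surely well defined, and $\EE|Z_N|\le K$. We have $E_{\hat N_n}\to V$ in probability. The pair $(\hat N_n,\hat\xi_n)$ converges in law to a pair $(N,\xi)$ with $\EE\xi=b(Q)$. Moreover, $\EE\|\hat\xi_n\|^2\le K$ for large $n$, and $\EE\hat\xi_n\to b(Q)$ uniformly on $\{V\ge v\}$. The function $b$ is continuous on this set.
\end{lemma}
\begin{pf}
We allow the codebook distribution to be any sequence $Q_n\to Q$ in $\{V\ge v\}$, with $V$, $g$, $h$ and $\xi^n_m$ centered accordingly. The vectors $\xi_m^n$ and the sums $n^{-1/2}\sum_ih(X_{mi},X_{ji})$, $j<m$, are mutually uncorrelated. By the central limit theorem, any finitely many of them converge to independent Gaussians $\xi_m$ and $\tau Z_{mj}$. Here $\xi_m$ has covariance ${\rm diag}(Q)-QQ^{\sf T}$, and we may write $\ip{g}{\xi_m}=\sigma Z_m$. Now $p_m$ lies between the largest pairwise error probability and $m$ times that value. So (\ref{eq:hoef}) and Lemma~\ref{l:pair} show that $\sqrt n(E_m-V)$ converges to $S_m$, jointly with these variables.

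By Lemma~\ref{l:pair} and Hoeffding's inequality, $E_2\le V-c\sqrt{R_m}$ has probability at most a fixed negative power of $m$. Summing Lemma~\ref{l:gap} over the indices from $m$ on, we obtain
\begin{equation}\label{eq:tail}
\Pr\{\hat N_n\ge m\}\le Km^{-c}.
\end{equation}
Lemma~\ref{l:gap} also passes to the limit, as $\Pr\{S_m>-c\sqrt{\log m}\}\le m^{-1-c}$. Thus $S_m\to-\infty$ almost surely. There are no ties, because $\tau>0$. So $N$ is well defined, and it too satisfies (\ref{eq:tail}). Truncating at a large fixed index now gives $(\hat N_n,\hat\xi_n)\to(N,\xi_N)$ in law, and $E_{\hat N_n}\to V$.

Hoeffding's inequality gives $\EE\max_{m<2^{k+1}}\|\xi_m^n\|^4\le Kk^2$. Split according to $2^k\le\hat N_n<2^{k+1}$, and apply Cauchy--Schwarz with (\ref{eq:tail}):
\[
\EE\|\hat\xi_n\|^2\le K\sum_{k\ge1}k\,2^{-ck/2}\le K .
\]
The same argument bounds $\EE Z_N^2$. In particular $\EE\hat\xi_n\to\EE\xi_N$. Given all the $Z$ variables, $\xi_m(x)$ has mean $Q(x)g(x)Z_m/\sigma$, or zero if $\sigma=0$. Therefore $\EE\xi_N=b(Q)$. Convergence along every sequence $Q_n\to Q$ in a compact set implies both uniform convergence and continuity of the limit.
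\end{pf}

\begin{lemma}[Speed]\label{l:speed}
If $\sigma>0$, then $0<\lambda(Q)\le K$.
\end{lemma}
\begin{pf}
Let $A_m=\{S_m>S_k\text{ for all }k\ne m\}$, so that $\EE Z_N=\sum_m\EE[Z_m;A_m]$. Raising $Z_m$ by $z>0$ raises $S_m$ by $\sigma z$, and raises every other score by an amount in $[0,\sigma z]$. So $A_m$ is increasing in $Z_m$, and $\EE[Z_m;A_m]\ge0$. For $m\ge3$, the event $A_m$ fails when $Z_m$ is negative enough, so the inequality is strict if $\Pr A_m>0$. Such an $m$ exists because $\Pr\{S_3>S_2\}>0$. Hence $\lambda>0$.

Put $a=\sigma/\tau$. If $a>\frac1{32}$, the upper bound follows from (\ref{eq:tau}) and $\EE|Z_N|\le K$. Let $a\le\frac1{32}$. Raising all $Z_{mj}$, $j<m$, by $az$ raises $S_m$ by $\sigma z$ and changes no other score. This shift therefore produces $A_m$ whenever the previous one does. Differentiating the two Gaussian probabilities at $z=0$ gives
\begin{equation}\label{eq:shift}
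\EE[Z_m;A_m]\le a\,\EE\Big[\sum_{j<m}Z_{mj};A_m\Big]\le a\sqrt{m\Pr A_m}.
\end{equation}
For $m>41$ and $w=\sqrt{\log m}$, consider the events
\begin{gather*}
\max_{j\le m}|Z_j|\le4w,\qquad \min_{j<m}Z_{mj}\le-w,\\
\max_{2\le k\le41}\ \min_{j<k}Z_{kj}>-w/2 .
\end{gather*}
For large $m$ they fail with probabilities at most $2m^{-7}$, $\exp(-m^{1/3})$ and $(40m^{-1/8})^{40}$. When all three hold, some $k\le41$ has $S_k>-\frac34\tau w\ge S_m$. Thus $\Pr A_m\le Km^{-5}$. Summing (\ref{eq:shift}) gives $\EE Z_N\le Ka$, so $\lambda\le K/\tau\le K$.
\end{pf}

We turn to the rates above $r_0$, and take $Q$ positive. Call $(r,T)$ \emph{admissible} if $r\ge\max\{r_0,D(T\|Q)\}$. Let $\Psi_+(Q)$ be the maximum of $F$ over the admissible pairs. It is continuous, by Lemma~\ref{l:ld} and because $F$ is nonincreasing in $r$. When $D_1\le r$, the objective in (\ref{eq:F}) is at most $D_3$. Hence
\begin{equation}\label{eq:FC}
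F(r,T)\le\min\{C(U):\ U_X=T,\ D_1(U)\le r\}.
\end{equation}

\begin{lemma}[Positive rates]\label{l:pos}
Put $\delta=r_0/(4L|\XX|)$.

a) If $(r,T)$ is admissible, then $F(r,T)\le V(T)-\delta V(T)^2$.

b) There is a compact set $\Gamma\subset(0,\infty)\times[0,\infty)$, depending only on $v$ and the channel, in which the supremum of Lemma~\ref{l:dual} is attained whenever $(r,T)$ is admissible and $F(r,T)>v/2$. On $\Gamma$ we have $Q_{\rho,t}(x)\ge cQ(x)$ for all $x$.

c) If $\Lambda(\rho,t)\ge V$, then $D(Q_{\rho,t}\|Q)\ge r_0$.

d) $\Psi=\max\{V,\Psi_+\}$, and $Q$ is rigid if and only if $\Psi_+<V$.
\end{lemma}
\begin{pf}
a) Put $\alpha=2\delta V(T)$ and $\beta=|\XX|\alpha^2/r_0$, both in $[0,1]$. Let $U_1=(1-\alpha)\,T\times T+\alpha\,{\rm diag}(T)$. It is symmetric, so $C(U_1)=(1-\alpha)V(T)$. Bounding its mutual information by the $\chi^2$ divergence gives
\[
D_1(U_1)\le|\XX|\alpha^2+D(T\|Q)\le(1+\beta)r .
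\]
By convexity, $U=(1-\beta)U_1+\beta\,T\times Q$ has $D_1(U)\le r$, and
\[
C(U)\le(1-\alpha)V(T)+\beta L=V(T)-\delta V(T)^2 .
\]
Now use (\ref{eq:FC}).

b) Suppose $\ip{T}{f_{\rho,t}}-\rho r\ge v/2$. By (\ref{eq:gibbs}), $\Lambda\ge v/2$. Keeping only the term $x'=x$ gives $f_{\rho,t}(x)\le-\rho\log Q(x)$, so $\Lambda\le\rho\log|\XX|$. This bounds $\rho$ from below. For $\rho\ge1$ we have $f_{\rho,t}\le L$, so $\rho\le\max\{1,L/r_0\}$. Since $V\ge v$, every $x$ has some $x'\ne x$ with $Q(x')\ge c$. There is also a $y$ with $\ell(x,x',y)\le-c$. Keeping only this term gives $f_{\rho,t}(x)\le K+K\rho-ct$, which bounds $t$. The last claim follows from $|f_{\rho,t}|\le tL$.

c) Suppose $D:=D(Q_{\rho,t}\|Q)<r_0$, and let $D<r<r_0$. By Lemma~\ref{l:gap}, with probability tending to one, all $m$ with $r/2\le R_m\le r_0$ have $E_m\le V-c\sqrt{R_m}$. With Lemma~\ref{l:ld}b) this forces $F(r,Q_{\rho,t})\le V-c\sqrt r$. But (\ref{eq:gibbs}) gives $F(r,Q_{\rho,t})\ge V-\rho(r-D)$. So $c\sqrt r\le\rho(r-D)$, which is false for $r$ close to $D$, even if $D=0$.

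d) By (\ref{eq:gibbs}), $\Psi_+\le\Psi$. If $\Lambda(\rho,t)\ge V$, then c) makes $(D(Q_{\rho,t}\|Q),Q_{\rho,t})$ admissible, so $\Psi_+\ge\Lambda(\rho,t)$. Conversely, if $\Psi_+\ge V$, then b) and (\ref{eq:gibbs}) give a pair with $\Lambda(\rho,t)\ge V$. Both claims follow.
\end{pf}

\begin{lemma}[Late favorite]\label{l:late}
Fix $\epsilon>0$ and a compact set of positive $Q$ with $V\ge v$. Outside an event of uniformly exponentially small probability, $E_{N_n}\ge\Psi-\epsilon$. Outside the same event, if $R_{N_n}>r_0$, then $T=T_{N_n}$ satisfies
\begin{gather*}
E_{N_n}\le\Psi_++\epsilon,\qquad V(T)\ge V(Q)+\delta v^2/2,\\
|R_{N_n}-D(T\|Q)|\le\epsilon,\qquad\|T-Q_{\rho,t}\|\le\epsilon,
\end{gather*}
for some $(\rho,t)\in\Gamma$ with $\Lambda(\rho,t)\ge\Psi-\epsilon$.
\end{lemma}
\begin{pf}
Let $\eta>0$ be small. Up to exponentially small probabilities, Lemma~\ref{l:pair} and Hoeffding's inequality give $E_2\ge V-\eta$. Lemma~\ref{l:ld}b) and the continuity of $F$ give an index with $E_m\ge\Psi_+-\eta$. So $E_{N_n}\ge\Psi-\eta$.

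Suppose $R_{N_n}>r_0$, and put $r=\max\{R_{N_n},D(T\|Q)\}$. The pair $(r,T)$ is admissible. By Lemma~\ref{l:ld}a) and continuity, $r\le R_{N_n}+\eta$ and
\[
\Psi-2\eta\le E_{N_n}-\eta\le F(r,T)\le\Psi_+ .
\]
Since $\Psi\ge V(Q)\ge v$, Lemma~\ref{l:pos}a) gives the claim on $V(T)$. By Lemma~\ref{l:pos}b), $F(r,T)$ equals (\ref{eq:gibbs}) at some $(\rho,t)\in\Gamma$. Thus the nonnegative quantities $\Psi-\Lambda(\rho,t)$, $\rho D(T\|Q_{\rho,t})$ and $\rho[r-D(T\|Q)]$ sum to at most $2\eta$. As $\rho\ge c$, the remaining claims follow for small $\eta$.
\end{pf}

We can now combine the early and the late parts of the list.

\begin{pf}[Proof of Theorem~\ref{t:fav}]
Take $v=V(Q)/2$. Either $N_n=\hat N_n$ or $R_{N_n}>r_0$. So Lemmas~\ref{l:early}, \ref{l:pos}d) and~\ref{l:late} give a). If $\Psi>V$, the early favorite loses with probability tending to one. Then b) follows from Lemma~\ref{l:late}, because $\Lambda$ and $Q_{\rho,t}$ are continuous on the compact set $\Gamma$. If $Q$ is rigid, then $\Psi_+<\Psi$, and Lemma~\ref{l:late} excludes $R_{N_n}>r_0$. Then c) follows from Lemma~\ref{l:early}.
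\end{pf}

\begin{pf}[Proof of Theorem~\ref{t:phase}]
Part b) is Lemma~\ref{l:pos}c). Openness follows from Lemma~\ref{l:pos}d) and the continuity of $\Psi_+$. With $v=V^*/2$, Lemma~\ref{l:pos}a) gives $\Psi_+\le V^*-\delta (V^*)^2$, since $z-\delta z^2$ increases on $[0,L]$. So every positive $Q$ with $V(Q)$ close enough to $V^*$ is rigid.

Next let $Q(x_0)=1-\epsilon$. Expanding in $\epsilon$ gives
\begin{align*}
\Lambda(1,\tfrac12)&=2\sum_xQ(x)\sinh d(x_0,x)+O(\epsilon^2),\\
V(Q)&=2\sum_xQ(x)\,d(x_0,x)+O(\epsilon^2).
\end{align*}
As $d(x_0,x)>0$ for $x\ne x_0$, the first is larger for small $\epsilon$.

For c), write $d$ for $d(0,1)$, and put $w=2Q(0)Q(1)$. Then $V=wd$ and $C(U)=d\cdot U\{x\ne x'\}$. Let $(r,T)$ be admissible. By duality, the right side of (\ref{eq:FC}) is
\[
\sup_{u>0}\frac du\Big[-\sum_xT(x)\log\big(Q(x)+(1-Q(x))e^{-u}\big)-r\Big].
\]
The expression tends to $-\infty$ as $u\to0$, and to $0$ as $u\to\infty$. So the supremum is zero or is attained. Since $r\ge D(T\|Q)$, the Gibbs formula bounds the bracket by
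\[
G(u)=\log\frac{1-w+we^u}{1-w+w\cosh u}.
\]
Thus $\Psi_+<V$ will follow from $G(u)<wu$ for all $u>0$. With $z=e^u-1$, differentiation shows that $G'(u)<w$ is equivalent to
\[
1-4w<2w/z+w^2z .
\]
The right side is at least $(2w)^{3/2}$, which exceeds $1-4w$ when $w\ge0.1911$. This covers the stated interval, and $G(0)=0$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{t:dyn}]
Take $v=V(Q^{(0)})/2$ and the corresponding $r_0$ and $\delta$. Let $\mathcal K=\{Q:V(Q)\ge v,\ \min_xQ(x)\ge q\}$, with $q>0$ chosen below. Follow the chain for $\theta\sqrt n$ steps, stopping earlier just after a step that leaves $\mathcal K$. With probability tending to one, Lemma~\ref{l:late} applies at all these steps.

Let $\Delta_i$ be the type of the early favorite at step $i$, minus $Q^{(i)}$. It is defined whether or not the step is a jump. By Lemma~\ref{l:early}, its conditional mean is $n^{-1/2}(b(Q^{(i)})+o(1))$, and its conditional second moment is at most $K/n$. In particular $\max_i\|\Delta_i\|\to0$ in probability. For $\phi$ smooth near $\mathcal K$,
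\[
\phi(Q^{(i)}+\Delta_i)-\phi(Q^{(i)})=\ip{\nabla\phi}{\Delta_i}+O(\|\Delta_i\|^2).
\]
We have $\EE\sum_i\|\Delta_i\|^2=O(n^{-1/2})$, and the centered linear terms form a martingale with variance $O(n^{-1/2})$. By Doob's inequality, simultaneously for all stretches without a jump,
\begin{equation}\label{eq:fluid}
\phi(Q^{(k)})-\phi(Q^{(j)})=\frac1{\sqrt n}\sum_{i=j}^{k-1}\ip{\nabla\phi}{b}(Q^{(i)})+o(1)
\end{equation}
in probability.

For $\phi=V$, the summand is $2\lambda\sigma^2\ge0$. Each jump raises $V$ by at least $\delta v^2/2$. So $V$ stays above $2v-o(1)$, and there are at most $J=\lceil4L/(\delta v^2)\rceil$ jumps. For $\phi=\log Q(x)$, the summand is $\lambda g(x)$, which is bounded by Lemma~\ref{l:speed}. A jump lowers $\log Q(x)$ by at most $K$, by Lemmas~\ref{l:pos}b) and~\ref{l:late}. So $\log Q(x)$ falls by at most $K(\theta+J+1)$ in all. Neither $K$ nor $J$ depends on $q$. We can therefore choose $q$ so small that the chain stays in $\mathcal K$ with probability tending to one. Taking $\phi=Q(x)$ in (\ref{eq:fluid}) proves a).

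For b), let $Q^*$ maximize $V$, and take $\phi(Q)=D(Q^*\|Q)$. Concavity gives $V^*-V\le2\ip{Q^*}{g}$, so
\[
\ip{\nabla\phi}{b}=-\lambda\ip{Q^*}{g}\le-\tfrac12\lambda\,(V^*-V)\le0 .
\]
A jump raises $\phi$ by at most $K$. So $\phi$ stays below $H=\phi(Q^{(0)})+JK+1$, which does not depend on $\theta$. Consider the compact set $\{\phi\le H,\ v\le V\le V^*-\epsilon/2\}$. There $Q^*\ll Q$ and $\ip{Q^*}{g}>0$, so $\sigma>0$. Hence $\lambda=\ip{g}{b}/\sigma^2$ is continuous there, and is at least some $\lambda_0>0$. If $V$ stayed below $V^*-\epsilon/2$ throughout, (\ref{eq:fluid}) would make the final value of $\phi$ at most $H-\lambda_0\epsilon\theta/4$. This is negative for large $\theta$. So $V$ reaches $V^*-\epsilon/2$, and afterwards it loses only $o(1)$.

For c), take a closed ball around $Q^{(0)}$ inside the rigid set. On it $V-\Psi_+$ is bounded away from zero. By Lemma~\ref{l:late}, with probability tending to one, no jump starts from this ball. Since $b$ is bounded, part a) gives the claim.
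\end{pf}

\section{Discussion}\label{sec:disc}
Our results do not contradict the theorem of \cite{TZ}, whose score averages over the competing codewords. That score charges $\rho r$ for rate $r$, while a favorable type gains order $\sqrt r$. Unless $Q$ is a fixed point of the iteration, some positive rate is then always worth its price. In a realized codebook the price is also of order $\sqrt r$, and (\ref{eq:tau}) shows that it exceeds the gain. A move to a positive rate can pay only if it is large, which explains Theorem~\ref{t:phase}b).

Actual selection also has a different destination. It has no parameter $\rho$, and it climbs the zero-rate function $V$. On an asymmetric binary-input channel of our class it leads to the uniform input, whatever the capacity-achieving input may be. For concave $V$ and a rigid, nonoptimal start, Theorem~\ref{t:dyn} shows that order $\sqrt n$ rounds are both necessary and sufficient to come close to $V^*$.

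Some cases remain open. When $\Psi=V$ and the supremum is attained, we have found the exponent of the favorite but not its location. When $V$ is not concave, we do not claim that selection finds the global maximum. Channels with zero entries need a separate analysis, since the Chernoff exponent may then fail to be smooth at $Q\times Q$.

\section*{Appendix}
\subsection*{Proof of Lemma~\ref{l:ld}}
Constants here may depend on $\epsilon$ and on the compact set.

\emph{Continuity.} Describe $\pi$ by its kernel $\pi_{X'Y|X}$. Consider the kernel that draws $X'\sim Q$ independently of $X$, and takes $Y$ to minimize $\ell(X,X',\cdot)$. It has $D_1=0$ and $\EE\ell\le-c$. Mixing a feasible kernel with this one, with weight $\eta$, gives
\begin{equation}\label{eq:slack}
D_1\le(1-\eta)r,\qquad \EE\ell\le-c\eta .
\end{equation}
The objective and the constraints are jointly continuous. So (\ref{eq:slack}) makes $F$ upper semicontinuous, and compactness makes it lower semicontinuous. Let $r_1$ bound $\log(1/Q(x))$ on the compact set. Taking $X'=X$ shows that $F=0$ for $r\ge r_1$. Hence $F$ is uniformly continuous on $r\ge\epsilon$.

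\emph{Part a).} A type $T$ occurs among the first $e^{n(D(T\|Q)-\epsilon)}$ words with probability at most $e^{-n\epsilon}$. Summing over types gives the first claim, as in \cite{TZ}. Except with doubly exponentially small probability, every word occurs among the first $e^{n(r_1+1)}$, and then $E_m=0$ for all later $m$.

Fix one of the remaining indices, and condition on ${\bf X}_m={\bf x}$. By (\ref{eq:slack}) and rounding, there is a joint type $\pi\in\Pi(T_m)$ with $D_1\le R_m-c$ whose objective is at most $F(R_m,T_m)+\epsilon/2$. Let $k$ be the number of predecessors that have joint type $\pi_{XX'}$ with ${\bf x}$. It is binomial, with mean $e^{n(R_m-D_1+o(1))}$. It exceeds half this mean except with doubly exponentially small probability. Given $k$, these predecessors are independent and uniform in their conditional type class.

Let $\mathcal S$ be the set of outputs that have joint type $\pi_{XY}$ with ${\bf x}$. They are equally likely given ${\bf x}$, and their total probability is $e^{-n(D_0+o(1))}$. Say that ${\bf x}'$ \emph{covers} ${\bf y}$ if $({\bf x},{\bf x}',{\bf y})$ has type $\pi$. A covered output causes an error. Each of the $k$ predecessors covers the same fraction $\alpha=e^{-n(D_2-D_1+o(1))}$ of $\mathcal S$. By symmetry, it covers any given element of $\mathcal S$ with probability $\alpha$.

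Reveal these predecessors one at a time. While less than half of $\mathcal S$ is covered, the newly covered fraction lies in $[0,\alpha]$ and has conditional mean at least $\alpha/2$. It is therefore at least $\alpha/4$ with conditional probability at least $1/3$. By comparison with a binomial variable, the final covered fraction is at least $\min\{\frac12,k\alpha/24\}$, except with probability $e^{-k/18}$. Then
\[
E_m\le D_0+|D_2-R_m|^++o(1).
\]
The failure probabilities are doubly exponentially small, so they can be summed over $m$.

\emph{Part b).} Let $T'$ be a type nearest to $T$, and let $M=\lceil e^{nr}\rceil$. Let $m$ be the first index after $M$ with $T_m=T'$. Then $m\le2M$, except with doubly exponentially small probability. For large $n$, every type class has probability at most $\frac12$. So, given $m$ and ${\bf X}_m$, the law of each predecessor is at most $2Q^n$.

Fix $\eta>0$. The probability that some predecessor has $D_1>r+\eta$ is at most $e^{-n(\eta-o(1))}$. The errors caused by the other predecessors have expected probability at most
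\[
\sum_\pi e^{-nD_0}\min\{1,4Me^{-nD_2}\}\le e^{-n(F(r+\eta,T')-o(1))},
\]
where the sum is over the types $\pi\in\Pi(T')$ with $D_1\le r+\eta$. For small $\eta$, Markov's inequality and the continuity of $F$ complete the proof. \hfill$\Box$

\end{document}
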